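# A Sharp Threshold for the Horizon Dependence of Bisimulation Metrics on Random Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**—The generalized bisimulation metric (GBSM) of Tao, Xu and You compares states of two Markov decision processes (MDPs). For effective horizon $H$, their analysis bounds the GBSM by $\eta H^2$ when transitions are perturbed by $\eta$, and asks for order $H^4$ samples for estimation. We determine when these exponents can be lowered on Garnet MDPs, the random instances on which the bounds were tested. With $n$ states and $m\ge2$ actions, the answer changes sharply at the branching factor
$$b_c=\left(\frac{(m-1)^{m-1}\,n^{m-1}}{m^m\,m!}\right)^{1/(2m)} .$$
Below $b_c$, both exponents are exact on typical instances and the vanishing-discount GBSM is discontinuous, although policies mix in logarithmic time. Above $b_c$, the exponents drop to $1$ and $2$. Distances then stay bounded as $H\to\infty$, but at branching factor $2b_c$ they reach $n^{\Theta(\log\log n)}$. For branching factors $\ln^3n\le b\le n^{1/5}$, long horizons and small error $\epsilon$, the sample complexity per state-action pair is $b^{1-2/m}H^4/\epsilon^2$ up to logarithmic factors. The proofs analyze a bootstrap percolation on pairs of states.

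**Index Terms**—Markov decision process, bisimulation metric, lower bound, sample complexity, bootstrap percolation.

## I. Introduction

Bisimulation metrics measure how differently two states of an MDP behave, and they dominate the difference of optimal values [3], [4]. Tao, Xu and You [1] developed the corresponding theory for states of two different MDPs. Their GBSM compares actions through a Hausdorff distance, as in lax bisimulation [5]. The conference version [2] compares equally named actions.

Write $H=1/(1-\gamma)$. If two MDPs differ only in their transitions, by at most $\eta$ in total variation, corresponding states are within GBSM distance $\eta H^2$ [1, Theorem 5]. Consequently, order $n^2H^4/\epsilon^2$ samples per state-action pair suffice for estimation, up to logarithms [1, Theorem 9]. These bounds are tested on random Garnet MDPs, no lower bounds are given, and an average-reward version is left open.

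A specially built, slowly mixing MDP would say little about the instances in these tests. Random MDPs mix quickly, and fast mixing removes one factor of $H$ from the sensitivity of value functions. One might expect the same for the GBSM. Related results do not decide the matter. Calo *et al.* [6] prove sample upper bounds for Markov chains. Fatmi *et al.* [7] relate continuity of the undiscounted distance on labelled Markov chains to couplings that reach the diagonal. Quattropani and Sau [8] study the meeting of random walks on random automata. In the GBSM, however, the actions are chosen to keep the two walks apart. We therefore ask two questions.

*Q1: Can the powers of $H$ in [1] be reduced on a typical MDP?*

*Q2: Does a distance bound on identical spaces survive on a typical MDP as $\gamma\to1$?*

Both answers depend on whether the branching factor exceeds $b_c$. Our contributions are the following.

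- We locate the threshold, including its leading constant, at which any two states can be coupled to meet against every choice of actions (Theorem 1). We then bound the distance between every two states on both sides of it (Theorem 2).
- We show that the sensitivity of the GBSM is quadratic in $H$ below the threshold and eventually linear above it (Theorem 3). For optimal values it is linear on both sides (Theorem 4).
- We prove a sample lower bound for all estimators, with the same horizon exponent as the empirical MDP attains (Theorem 5). For $\ln^3 n\le b\le n^{1/5}$ and long horizons, it is tight in all parameters up to logarithms.
- We show that the vanishing-discount GBSM is discontinuous below the threshold and satisfies a Lipschitz bound above it (Corollary 2).

The combinatorial strategy comes from graph bootstrap percolation. We use witness graphs [9] and the Aizenman–Lebowitz size argument [10]. We also follow the plan of Bartha, Kolesnik, Kronenberg and Peled [11], who obtain a Fuss–Catalan threshold by showing that efficient witnesses are nearly trees. Their theorem concerns clique completion in an undirected graph, so we prove the structural estimates for our process directly.

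## II. Preliminaries

This section fixes the random model, the metric and our conventions.

*Garnet MDPs* [12]: There are $n$ states and a set $\mathcal A$ of $m$ actions. A *row* is a state-action pair $r=(s,a)$. Independently for each row, draw:

- a uniform set $N(r)$ of $b$ states;
- a transition law $P_1(\cdot|r)$, uniformly from the simplex on $N(r)$;
- an independent reward $R(r)$, uniformly from $[0,1]$.

This random MDP is denoted by $\mathcal M_1$. A *reweighting* of $\mathcal M_1$ is an MDP $\mathcal M_2$ with the same states, actions and rewards, in which each $P_2(\cdot|r)$ is supported inside $N(r)$. Every empirical MDP built from sampled transitions is a reweighting.

*GBSM:* For two MDPs and a cost $f$ on pairs of states, put
$$\delta(f)(r,r')=|R_1(r)-R_2(r')|+\gamma W_1\big(P_1(\cdot|r),P_2(\cdot|r');f\big),$$
where $W_1$ is the least expected cost of a coupling. A *challenge* is a set of action pairs of the form $\{a\}\times\mathcal A_2$ or $\mathcal A_1\times\{a\}$. The GBSM $d^{1\text{-}2}$ is the fixed point of
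$$\Phi f(u,v)=\max_{\text{challenges }J}\ \min_{(a,a')\in J}\delta(f)\big((u,a),(v,a')\big).\tag{1}$$
This is [1, Definition 1] with the usual Hausdorff distance. The formula printed there has $\min_x\max_y$ in place of $\max_y\min_x$, and the latter is needed for $d^{1\text{-}1}(s,s)=0$.

The *matched* version [2] uses the challenges $\{(a,a)\}$. We treat both versions together, with $w=m!$ for the GBSM and $w=1$ for the matched version. Both are symmetric, satisfy the triangle inequality across MDPs, and bound differences of optimal values [1], [2], [5]. Since $\Phi$ is a monotone contraction, $f\le\Phi f$ implies $f\le d^{1\text{-}2}$, and $\Phi f\le f$ implies $d^{1\text{-}2}\le f$.

*Conventions:* We fix $m\ge2$ and $\zeta\in(0,1)$, take $\gamma\in[1/2,1)$, and let $n\to\infty$. Positive constants $c,C$ and implicit constants depend only on $m$ and $\zeta$. "With high probability" (w.h.p.) means with probability $1-o(1)$.

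A coordinate of a uniform point of the simplex exceeds $y$ with probability $(1-y)^{b-1}$. For $b\ge\ln^3n$, a union bound therefore gives, w.h.p.,
$$\max_{r,x}P_1(x|r)\le p_0:=\frac{4\ln n}{b}\le\frac4{\ln^2n}.\tag{2}$$

## III. Phase Transition of the GBSM

The transition is driven by a process that depends only on the supports.

**Definition 1 (Level).** Let $\mathcal C_0$ be the set of pairs $(s,s)$. Form $\mathcal C_{t+1}$ from $\mathcal C_t$ by adding each pair $(u,v)$ for which every challenge contains some $(a,a')$ with
$$\big(N(u,a)\times N(v,a')\big)\cap\mathcal C_t\neq\emptyset .$$
The *level* $\operatorname{lev}(u,v)$ is the least $t$ with $(u,v)\in\mathcal C_t$, or $\infty$ if there is none.

From a pair of finite level, the two walks can be made to meet with positive probability whatever challenges are chosen. From a pair of infinite level, they can be kept apart forever. Define
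$$\alpha=\frac{m^m}{(m-1)^{m-1}},\qquad b_c=\Big(\frac{n^{m-1}}{w\alpha}\Big)^{1/(2m)},\qquad\rho=\frac b{b_c},$$
and, for $\rho>1$, put $\ell=\log_m(\ln n/\ln\rho)$. For the GBSM with two actions, $b_c=(n/8)^{1/4}$.

**Theorem 1 (Sharp threshold).**

(a) If $\rho\le1-\zeta$, then w.h.p. only $n^{1+o(1)}$ pairs have finite level.

(b) If $\rho\ge1+\zeta$, then w.h.p. every pair has level at most $\ell+C$.

*Proof Sketch.* The most economical witness of a finite level consists of two $m$-ary trees glued along their leaves. There are about $(w\alpha)^k$ such shapes with $k$ internal nodes. Each has about $n(b^{2m}/n^{m-1})^k$ copies in expectation, so the total is about $n\rho^{2mk}$. Appendices A and B control all other witnesses and prove (a). Appendix C proves (b) using Janson's inequality. ∎

The metric results concern three regimes, in which $C_0$ is a sufficiently large constant.

| Regime | Branching factor | $L_-$ | $L_+$ |
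|---|---|---|---|
| (i) | $\ln^3n\le b\le n^{1/5}$ | $Hb^{-1/m}$ | $1+Hb^{-1/m}\ln^2n$ |
| (ii) | $n^{1/5}<b\le(1-\zeta)b_c$ | $H/b$ | $H$ |
| (iii) | $(1+\zeta)b_c\le b\le n$ | $\min\{H,b^{\ell-C_0}\}/b$ | $\min\{H,b^{\ell+C_0}\}$ |

Theorems 2–5 and the corollaries assume one of these regimes.

**Theorem 2 (Distances between states).** W.h.p., simultaneously for all $\gamma\in[1/2,1)$ and all $u\ne v$,
$$cL_-\le d^{1\text{-}1}(u,v)\le CL_+ .$$
Moreover, for every reweighting $\mathcal M_2$ and all distinct rows $r,r'$,
$$\delta(d^{1\text{-}2})(r,r')\ge cL_-.\tag{3}$$
In particular, $d^{1\text{-}2}(u,v)\ge cL_-$ whenever $u\neq v$.

*Proof Sketch.* Given two distinct rows, only a bounded number of successors of one can form a pair of low level with a successor of the other. A suitable challenge lets the level fall by at most one per step. Meeting therefore requires a long run of unlikely transitions. Appendix D turns this into a subsolution of (1) and proves the upper bounds. ∎

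Below the threshold, all distances between distinct states grow linearly in $H$. Above it,
$$\sup_\gamma d^{1\text{-}1}(u,v)=b^{\ell+O(1)}\qquad(u\ne v).$$
This is polynomial in $n$ when $b\ge b_cn^{\Omega(1)}$, and equals $n^{\Theta(\log\log n)}$ when $b\sim2b_c$. The dependence of $b_c$ on $w$ also separates the two versions of the metric.

**Corollary 1 (Hausdorff versus matched actions).** Let $b_c$ be the GBSM threshold, and suppose $1+\zeta\le b/b_c\le(1-\zeta)(m!)^{1/(2m)}$. W.h.p., as $\gamma\to1$, the GBSM of $\mathcal M_1$ stays bounded while the matched distance between any two distinct states tends to infinity.

*Proof.* Apply Theorem 2 in regime (iii) for $w=m!$ and in regime (ii) for $w=1$. ∎

## IV. Consequences for Multi-MDP Analysis

### A. Distance Bound on Identical Spaces

Let $\mathcal M_2$ share the states, actions and rewards of $\mathcal M_1$. Write $\eta(r)=\mathrm{TV}(P_1(\cdot|r),P_2(\cdot|r))$ and
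$$\eta_+=\max_{s,a}\eta(s,a),\qquad\eta_-=\min_s\max_a\eta(s,a).$$

**Theorem 3 (Sensitivity of the GBSM).** W.h.p., for all $\gamma\in[1/2,1)$ and all such $\mathcal M_2$,
$$\max_sd^{1\text{-}2}(s,s)\le C\eta_+HL_+ .$$
If $\mathcal M_2$ is a reweighting, then also
$$\min_sd^{1\text{-}2}(s,s)\ge cL_-\min\{1,\eta_-H\}.$$

*Proof.* Let $\Delta=\max_sd^{1\text{-}2}(s,s)$. The triangle inequality and Theorem 2 give $d^{1\text{-}2}(x,y)\le CL_+\mathbf 1\{x\ne y\}+\Delta$. Answer each challenge with equal actions and a maximal coupling. Then $\Delta\le\gamma(C\eta_+L_++\Delta)$, which is the first claim.

Now let $\Delta'=\min_sd^{1\text{-}2}(s,s)$, attained at $s$, and let $\lambda=cL_-$ be as in (3). We may assume $\Delta'<\lambda$. Choose $a$ with $\eta(s,a)\ge\eta_-$, and use the challenge that fixes the first action to be $a$. By (3), any response other than $a$ costs more than $\Delta'$. Under the response $a$, every coupling puts mass at least $\eta_-$ off the diagonal. Hence
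$$\Delta'\ge\gamma\big((1-\eta_-)\Delta'+\eta_-\lambda\big),$$
which gives $\Delta'\ge\frac\lambda4\min\{1,\eta_-H\}$. ∎

Below the threshold, the factor $H^2$ of [1, Theorem 5] is thus attained by every reweighting with $0<\eta_-\le1/H$. Above the threshold it can be replaced by $Hb^{\ell+C}$. The experiments in [1] use $b=n/2$, which is on the dense side. Optimal values show no such transition.

**Theorem 4 (Sensitivity of values).** W.h.p., for all $\gamma$ and all such $\mathcal M_2$,
$$\|V_1^*-V_2^*\|_\infty\le C\eta_+H\ln n .$$

*Proof Sketch.* A matrix Chernoff bound shows that all deterministic policies mix in $O(\ln n)$ steps. The details are in Appendix E. ∎

### B. Sampling-Based Estimation

An estimator is given the supports, the rewards, and $K\ge1$ independent samples from each row of $\mathcal M_1$. Fix a state $s_0$. The estimator is *$\epsilon$-accurate* if it reports the distance from $(s_0,\mathcal M_1)$ to every state of every finite MDP, all within $\epsilon$. In the matched version, these MDPs have action set $\mathcal A$.

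By the triangle inequality, any learned model with a state within $\epsilon$ of $s_0$ provides such a report. This is how the guarantee in [1, Theorem 9] is obtained. The probabilities below include the draw of $\mathcal M_1$.

**Theorem 5 (Sample complexity).**

(a) If $K\ge b\,(CHL_+/\epsilon)^2$, the empirical MDP is $\epsilon$-accurate w.h.p.

(b) If $\epsilon\le cL_-$ and $K\le b\,(cHL_-/\epsilon)^2$, then every estimator is $\epsilon$-accurate with probability $o(1)$.

*Proof Sketch.* Part (a) follows from Theorem 3. For (b), two independent draws from the posterior differ by order $\sqrt{b/(K+b)}$ in every row. Theorem 3 then puts them more than $2\epsilon$ apart. Appendix F gives the full argument. ∎

The exponent of $H$ is therefore $4$ below the threshold, and $2$ above it once $H\ge b^{\ell+C_0}$. In regime (i), for $H\ge b^{1/m}$ and $\epsilon\le cHb^{-1/m}$, the two bounds agree up to a factor $O(\ln^4n)$:
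$$K=\widetilde\Theta\big(b^{1-2/m}H^4/\epsilon^2\big).$$

### C. Extension to Average Reward

The direct candidate for an average-reward GBSM is
$$\bar d^{1\text{-}2}=\limsup_{\gamma\to1}\,(1-\gamma)\,d^{1\text{-}2}.$$
It inherits symmetry and the triangle inequality, and it bounds differences of optimal gains. The third property in [1], the distance bound on identical spaces, depends on the phase.

**Corollary 2 (Continuity threshold).** The following hold w.h.p.

(a) In regime (iii), $\max_s\bar d^{1\text{-}2}(s,s)\le\eta_+b^{\ell+C}$ for every $\mathcal M_2$ as in Section IV-A.

(b) In regimes (i) and (ii), every reweighting with $\eta_->0$ has $\min_s\bar d^{1\text{-}2}(s,s)\ge c/b$. This includes the empirical MDP for every sample size $K$.

*Proof.* Divide the bounds of Theorem 3 by $H$ and let $H\to\infty$. An empirical MDP has $\eta_->0$ because the nonzero probabilities of $\mathcal M_1$ are almost surely irrational. ∎

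## V. Conclusion

On Garnet MDPs, the horizon exponents of [1] cannot be improved below $b_c$ and can be halved above it. The obstruction is a choice of actions that keeps two walks apart, and rapid mixing does not remove it. Three questions remain outside our results.

- *Critical window:* We do not treat $b=(1+o(1))b_c$.
- *Dependence on $b$:* In regimes (ii) and (iii), our bounds agree only up to a fixed power of $b$.
- *A single comparison:* Theorem 5(b) concerns simultaneous accuracy. The distance to one fixed MDP may be easier to estimate.

## Appendix A: Counting Certificates

An *edge* is a triple $(x,a,y)$ with tail $x$, label $a$ and head $y$. The *support graph* consists of the edges with $y\in N(x,a)$. It contains any given $E$ edges with probability at most $(b/n)^E$. Put
$$\theta=\frac12+\frac1{2m},\qquad c_*=(w\alpha)^{-1/(2m)}<1,\qquad\text{so that}\quad\frac bn=\rho c_*n^{-\theta}.$$

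A *shape of size $k$* is an ordered full $m$-ary tree with $k$ internal nodes, with a permutation $\pi_\nu$ of $\mathcal A$ at each internal node $\nu$. In the matched version, all the permutations are the identity.

The *double tree* of a shape has two vertices $\nu^-,\nu^+$ for each internal node and one vertex $\nu^-=\nu^+$ for each leaf. If $\nu_a$ is the $a$-th child of $\nu$, it has the edges $(\nu^-,a,\nu_a^-)$ and $(\nu^+,\pi_\nu(a),\nu_a^+)$. It has $2mk$ edges in all.

A *certificate* is a nonempty finite set of edges, with one or two of its vertices marked as *roots*, and with a collection of *links*. A link is an unordered pair of distinct edges. Two distinct vertices are *partners* if they are the heads of a link. We require the following.

- **(C1)** Every vertex is reachable from a root by a directed path, and every edge belongs to a link.
- **(C2)** The tails of a link are partners, or are both roots (possibly equal). In the matched version, the two labels agree unless both tails are roots.
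- **(C3)** If $x,y$ are partners, then for every $a$, some edge out of $x$ with label $a$ is linked to an edge out of $y$.

Define the *defect* of a vertex by
$$\operatorname{def}(z)=\frac{\operatorname{in}(z)}2+\frac{\operatorname{out}(z)}{2m}-\mathbf 1\{z\text{ is not a root}\},$$
and let $D$ be the sum of all defects. A non-root with a partner has $\operatorname{in}\ge1$ and $\operatorname{out}\ge m$. A non-root without a partner has $\operatorname{out}=0$ and $\operatorname{in}\ge2$. Hence every defect is a nonnegative multiple of $1/(2m)$. Summing the definition shows that a certificate with $E$ edges has at most $\theta E+2-D$ vertices.

**Lemma 1.** The expected number of subgraphs of the support graph that have $E$ edges and can be made into a certificate of defect $D$ is at most
$$n^{2-D}\rho^E(2E)^{C(D+1)}.$$

*Proof.* Each isomorphism type has at most $n^{2-D}(\rho c_*)^E$ copies in expectation. It suffices to show that there are at most $c_*^{-E}(2E)^{C(D+1)}$ types.

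*Step 1: few vertices lie in large partner components.* Consider the components of the partner relation. A *cell* is a component with no root and at most two vertices. A cell with two vertices is a *couple*. Let $X$ be the union of the other components.

If an edge enters a cell $Z$, so does every edge linked to it. Also $\operatorname{in}(Z)\ge2$ and $\operatorname{def}(Z)\ge\operatorname{in}(Z)/2-1$, where both quantities are summed over $Z$. Thus the cells with at least three incoming edges receive at most $6D$ edges in total.

Call an edge *heavy* if its tail is a root or has out-degree above $m$. There are at most $2m(m+1)D$ heavy edges.

Suppose a cell receives exactly two edges $e,e'$, at least one of them from $X$. They are linked to each other and to nothing else. We claim that one of them is heavy. This is clear if a tail is a root. Otherwise the tails $x,y$ are partners in a component with at least three vertices. One of them, say the tail $x$ of $e$, has a further partner $y'$. By (C3), an edge out of $x$ with the label of $e$ is linked to an edge out of $y'$. That edge is not $e$, so $\operatorname{out}(x)>m$, as claimed.

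At most $|X|+2D$ edges have their head in $X$. Counting the edges with tail in $X$ gives
$$m(|X|-2)\le(|X|+2D)+6D+4m(m+1)D .$$
Since $m\ge2$, it follows that $|X|=O(D+1)$.

*Step 2: the remainder is a forest.* Call a vertex *exceptional* if it lies in $X$ or in a cell of positive defect. There are $O(D+1)$ such vertices. Every vertex $z$ has degree at most $2m(1+\operatorname{def}(z))$, so they meet $O(D+1)$ edges.

A cell of defect zero receives exactly two edges, which form a link. In a couple of defect zero, each vertex has one incoming edge and one outgoing edge per label. Call such a couple *regular* if none of its outgoing edges enters an exceptional vertex. All but $O(D+1)$ couples are regular, and all but $O(D+1)$ edges leave regular couples.

By (C2), the $2m$ edges leaving a regular couple $\{x,y\}$ form $m$ links, each with one edge from $x$ and one from $y$. Each link comprises all edges entering one cell, which we call a child of the couple. A cell has at most one parent. The parent relation has no cycle, because a cycle would be unreachable from the roots.

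The edges leaving regular couples therefore form disjoint double trees, except that $O(D+1)$ leaves are split into two vertices. The top couple of each tree receives edges that do not leave a regular couple. Hence the number of trees is $i=O(D+1)$.

*Step 3: counting.* Let $k\le E/(2m)$ be the number of regular couples. An ordered forest is determined by the positions of its internal nodes in preorder. So the number of forests of $i$ shapes with total size $k$ is at most
$$w^k\binom{mk+i}k\le w^km^k\Big(\frac m{m-1}\Big)^{(m-1)k+i}\le2^i(w\alpha)^k\le2^ic_*^{-E}.$$
The whole graph is recovered by $O(D+1)$ operations, each of which splits a leaf, adds a vertex or adds an edge. Each operation has $(2E)^{O(1)}$ choices. Summing over $k$ and $i$ completes the proof. ∎

Whenever $E\le(\ln n)^{O(1)}$, the last factor in Lemma 1 is $n^{o(1)(D+1)}$, uniformly in $D$. The sums over $D$ below are therefore geometric.

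## Appendix B: Proof of Theorem 1(a) and a Sparsity Lemma

For every unordered pair $\{x,y\}$ of finite positive level and every challenge, fix a response $(a,a')$ and support edges $(x,a,x')$, $(y,a',y')$ with $\operatorname{lev}(x',y')<\operatorname{lev}(x,y)$. Link these two edges. The *witness* $W(x,y)$ is the union of these at most $2m$ links and of the corresponding witnesses $W(x',y')$, with $W(z,z)=\emptyset$.

With roots $x,y$, this is a certificate. It has $D\ge1$, because both roots have out-degree at least $m$.

Suppose some witness has at least $E_0\ge2$ edges. One of least level among these has at most $4m+2m(E_0-1)\le3mE_0$ edges. For $\rho\le1$ and polylogarithmic $E_0$, Lemma 1 shows that this has probability at most $n^{2+o(1)}\rho^{E_0}$. We obtain two conclusions.

- If $\rho\le1-\zeta$, then w.h.p. all witnesses have at most $\ln^2n$ edges.
- In regime (i), $\rho=O(n^{-1/20})$, so w.h.p. all witnesses have at most $60$ edges.

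By Lemma 1, the expected number of certificate subgraphs with $E\le\ln^2n$ and $D\ge1$ is at most $n^{1+o(1)}$. Each is the witness of at most $(2E)^2$ pairs. Markov's inequality proves Theorem 1(a). ∎

For later use, set $t=\infty$ in regimes (i) and (ii), and $t=\lfloor\ell\rfloor-5$ in regime (iii). A pair is *low* if its level is finite and at most $t$. Let
$$B(r,r')=\{x\in N(r):(x,y)\text{ is low for some }y\in N(r')\}.$$
A pair $(x,y)$ is *clean* if, for all $a,a'$, every pair in $N(x,a)\times N(y,a')$ has infinite level.

**Lemma 2.** W.h.p., the following hold for all distinct rows $r=(u,a)$ and $r'=(v,a')$.

(a) $|B(r,r')|<8m$.

(b) In regime (i), fewer than $32$ states $x\in N(r)$ form a pair that is not clean with some $y\in N(r')\setminus\{x\}$.

*Proof.* (a) We may assume $t\ge0$. Suppose there are low pairs $(x_i,y_i)\in N(r)\times N(r')$ with $8m$ distinct states $x_i$. Link $(u,a,x_i)$ to $(v,a',y_i)$ and add the witnesses $W(x_i,y_i)$. This is a certificate with roots $u,v$ and $D\ge\operatorname{out}(u)/(2m)\ge4$.

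In regimes (i) and (ii), it has $O(\ln^2n)$ edges, and Lemma 1 excludes it w.h.p.

In regime (iii), it has $O((6m)^t)=(\ln n)^{O(1)}$ edges. We need a second bound on $E$. All tails lie within directed distance $t$ of a root, and $\operatorname{out}(z)\le m+2m\operatorname{def}(z)$ for every $z$. Let $D_i$ be the total defect at distance $i$. By induction, at most $2m^{i+1}(1+D_0+\dots+D_i)$ edges leave the vertices at distance $i$. Hence
$$E\le4(D+1)m^{t+1}\le\frac{(D+1)\ln n}{4\ln\rho}.$$
Lemma 1 bounds the expected number of these certificates by
$$\sum_{D\ge4}n^{2-D+(1/4+o(1))(D+1)}=o(1).$$

(b) Otherwise there are $30$ distinct such states $x_i\notin\{u,v\}$, with corresponding states $y_i$. Choose support edges $x_i\to x_i'$ and $y_i\to y_i'$ with $(x_i',y_i')$ of finite level. Add the edges $(u,a,x_i)$ and $(v,a',y_i)$ and the witnesses $W(x_i',y_i')$. The resulting graph has bounded size. If it has $V$ vertices and $E$ edges, then
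$$V-0.8E=\sum_z\big(1-0.5\operatorname{in}(z)-0.3\operatorname{out}(z)\big).$$
Let $k\ge30$ be the number of vertices among the $x_i,y_i$ other than $u,v$. Each of them contributes at most $0.2$. The vertices $u,v$ together contribute at most $2-0.3k$. Every other vertex has $\operatorname{in}\ge2$, or has $\operatorname{in}\ge1$ and $\operatorname{out}\ge2$, and so contributes at most $0$.

Thus $V-0.8E\le-1$. Since $b/n\le n^{-0.8}$, each of the finitely many types occurs with probability at most $1/n$. ∎

## Appendix C: Proof of Theorem 1(b)

We prove the stronger statement that the level bound holds using only edges of transition probability at least $c/b$.

*Reduction to independent edges.* Let $U_{r,x}$ be independent uniform variables on $[0,1]$, and let $N(r)$ index the $b$ smallest in row $r$. Take $P_1(x|r)$ proportional on $N(r)$ to independent standard exponential variables $Y_{r,x}$. This generates the Garnet law.

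Fix $\xi>0$ with $e^{-\xi}(1-\xi)\ge(1+\zeta)^{-1/2}$. Let $\Gamma$ consist of the edges with $U_{r,x}\le(1-\xi)b/n$ and $Y_{r,x}\ge\xi$. By Chernoff bounds, w.h.p. $\Gamma$ lies in the support graph and all its edges have transition probability at least $\xi/(2b)$. The edges of $\Gamma$ are independent, each present with probability
$$p=\rho_1c_*n^{-\theta},\qquad\text{where }\sqrt\rho\le\rho_1\le\rho .$$

*A family of double trees.* By the Fuss–Catalan formula, the number of shapes of size $j$ is
$$S_j=\frac{w^j}{(m-1)j+1}\binom{mj}j=\Theta\big(c_*^{-2mj}j^{-3/2}\big).$$
Fix a constant $j\ge1$ so large that
$$c_*^{-2m(j+1)}/S_j\le(1+\zeta)^{j/2}\le\rho_1^{\,j}.\tag{4}$$
Set $h=4m+\lceil\log_m(2\ln n/\ln\rho_1)\rceil$. Then $m^h=O(\ln n)$ and $h+j\le\ell+C$.

A shape is *admissible* if it is complete down to depth $h$ and each subtree rooted at depth $h$ has size $j$. These subtrees are its *blocks*. All admissible double trees have the same number $O(\ln n)$ of edges.

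Fix $u\ne v$. Consider all admissible shapes, together with all injections of their double trees into the state set that send the root vertices to $u$ and $v$, respectively. If one member of this family lies in $\Gamma$, then $(u,v)$ has level at most $h+j$ in $\Gamma$.

Let $G,G'$ be independent uniform members of the family. Janson's inequality [13, Theorem 2.14] says that no member lies in $\Gamma$ with probability at most $\exp(-1/(2\Sigma))$, where
$$\Sigma=\mathbb E\big[p^{-|G\cap G'|}\mathbf 1\{G\cap G'\ne\emptyset\}\big]\le\max_G\sum_{\emptyset\ne F\subseteq G}p^{-|F|}\Pr(F\subseteq G').$$
We show that $\Sigma\le n^{-1/(2m)+o(1)}$. A union bound over $(u,v)$ then finishes the proof.

*Slack.* Fix $G$ and $F$. Let $V_F$ consist of $u$, $v$ and the endpoints of $F$. Give a vertex of $V_F$ slack $1/2$ for each incoming edge in $G\setminus F$, and slack $1/(2m)$ for each outgoing edge in $G\setminus F$. Let $Q$ be the total slack.

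In $G$, the quantity $\operatorname{in}/2+\operatorname{out}/(2m)$ equals $1/2$ at each root and $1$ elsewhere. Hence
$$\theta|F|=|V_F|-1-Q.\tag{5}$$
At most $2mQ$ vertices have positive slack, and we call them *open*. Unless $F=G$, each component of $F$ contains an open vertex. So $F$ is determined by the open vertices and the edges of $F$ at them. There are thus at most $(C\ln n)^{2mQ}$ sets $F$ with a given $Q$.

*Full subtrees.* For a node $\nu$ of depth at most $h$, let $G_\nu$ be the double tree below it. Call $\nu$ *full* if $G_\nu\subseteq F$, and let $\kappa$ be the number of full blocks.

If $G_\nu$ contains an edge of $F$ but is not full, it contains an open vertex, because it is connected. There are at most $2mQ(h+1)$ such nodes. It follows that $F$ consists of $O((Q+1)h)$ maximal full subtrees and $O((Q+1)h)$ further edges. In particular,
$$2mj\kappa\le|F|\le2m(j+1)\kappa+O((Q+1)h).\tag{6}$$

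*The probability that $F\subseteq G'$.* Suppose $G_\nu\subseteq G'$. The leaves of $G_\nu$ have in-degree two, so they are leaves of $G'$. Its other vertices already have all $m$ outgoing edges. Thus $\nu^-$ and $\nu^+$ have the same set of descendant leaves in $G'$, and so they belong to one node $\nu'$ of $G'$. Therefore $G_\nu=G'_{\nu'}$, possibly with the signs exchanged. Comparing sizes shows that $\nu$ and $\nu'$ have the same depth.

A vertex of a double tree has an *address*, consisting of its sign and the path to its node. There are $O(\ln n)$ possible addresses. Specify the addresses in $G'$ of the top vertices of the maximal full subtrees, and of the endpoints of the further edges. The number of choices is
$$(C\ln n)^{O((Q+1)h)}=n^{o(1)(Q+1)}.$$

Given these addresses, the inclusion $F\subseteq G'$ prescribes the shapes of $\kappa$ distinct blocks of $G'$, an event of probability $S_j^{-\kappa}$. It also prescribes the address of every vertex in $V_F$. The random injection agrees with this with probability at most $2n^{2-|V_F|}$. Using (4)–(6),
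$$p^{-|F|}\Pr(F\subseteq G')\le n^{1-Q+o(1)(Q+1)}(\rho_1c_*)^{-|F|}S_j^{-\kappa}\le n^{1-Q+o(1)(Q+1)}\rho_1^{-\kappa}.\tag{7}$$
Since $Q$ is a multiple of $1/(2m)$, the terms with $Q>1$ sum to at most $n^{-1/(2m)+o(1)}$.

*The case $Q\le1$.* Consider the directed trees reachable in $F$ from $u$ and from $v$. Suppose neither reaches depth $4m$. A deepest vertex of each has slack at least $1/2$, so there is no other slack. If either tree had an edge, the parent of its deepest vertex would retain all $m\ge2$ children, giving a third vertex of slack $1/2$. So both trees are trivial. But then a shallowest edge of $F$ has a non-root tail whose incoming edge is missing, which again gives extra slack. This is a contradiction.

Hence one of the trees reaches depth $4m$. Let it have $n_i$ vertices at depth $i$, with $o_i$ missing outgoing edges in total. For $i<4m$,
$$n_{i+1}=mn_i-o_i\ge n_i+1-o_i,$$
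and $\sum_io_i\le2m$. Thus $n_{4m}\ge2m+1$.

The corresponding double trees $G_\nu$ are vertex-disjoint, so one of them contains no open vertex. It meets $V_F$ and is connected, so it is full. Therefore $\kappa\ge m^{h-4m}\ge2\ln n/\ln\rho_1$. By (7), the terms with $Q\le1$ sum to at most $n^{-1+o(1)}$. ∎

## Appendix D: Proof of Theorem 2

We work on the events of (2) and Lemma 2.

*Lower bound when $t<0$.* Here $\ell<5$ and $b\ge c_*n^{1/4}$, so $L_-\le n^{-3}$ if $C_0\ge18$. W.h.p., the rewards of any two distinct rows differ by at least $n^{-3}$. This proves (3). Assume from now on that $t\ge0$.

*Reward gaps.* In regimes (ii) and (iii), put
$$g(x,y)=g_0(x,y)=\min_{a,a'}|R(x,a)-R(y,a')|,\qquad\sigma=\frac1{16m^2b}.$$
In regime (i), put
$$g_0(x,y)=\max_J\min_{(a,a')\in J}|R(x,a)-R(y,a')|,\qquad\sigma=\frac{(8b)^{-1/m}}{2m},$$
and let $g=g_0$ on clean pairs and $g=0$ elsewhere.

For $x\neq y$, conditionally on $R(y,\cdot)$, the probability that $g_0(x,y)<\sigma$ is at most $2m^2\sigma$ in the first case and $(2m\sigma)^m$ in the second. Both bounds equal $1/(8b)$.

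Fix distinct rows $r,r'$. Condition on the transitions and on the rewards of the states in $N(r')$. For $x\in N(r)\setminus N(r')$, the events $\{\min_{y\in N(r')}g_0(x,y)<\sigma\}$ are independent, each with probability at most $1/8$. By (2) and Hoeffding's inequality, the $P_1(\cdot|r)$-mass of these states exceeds $1/4$ with probability at most $e^{-c\ln^2n}$. A union bound covers all $r,r'$.

The states excluded by Lemma 2 include $N(r)\cap N(r')$ and have mass $O(p_0)=o(1)$. Put $q=8mp_0$. Then every coupling $(x,y)$ of $P_1(\cdot|r)$ with a law on $N(r')$ satisfies
$$\mathbb E\,g(x,y)\ge\sigma/2,\qquad\Pr\big((x,y)\text{ is low}\big)\le q.\tag{8}$$

*A subsolution.* With the convention $q^\infty=0$, define
$$\psi(u,v)=q^{\min\{\operatorname{lev}(u,v),\,t+1\}},\qquad\Lambda=\frac{\gamma\sigma}{2(1/H+q^{t+1})},\qquad f=g+\Lambda(1-\psi).$$
We check that $f\le\Phi f$ for every reweighting $\mathcal M_2$. On the diagonal, $f=0$.

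Let $u\ne v$ and $i=\min\{\operatorname{lev}(u,v),t+1\}$. By Definition 1, some challenge $J$ allows only successor pairs of level at least $i-1$. For $i=\infty$, this uses the fact that the sets in Definition 1 stabilize. At a clean pair in regime (i), every challenge has this property, and we choose one attaining $g_0(u,v)$. In all cases, each response in $J$ has reward difference at least $g(u,v)$.

For any such response and any coupling, (8) gives
$$\mathbb E\,\psi(x,y)\le q\cdot q^{i-1}+q^{t+1}=\psi(u,v)+q^{t+1}.$$
Therefore
$$\begin{aligned}\Phi f(u,v)&\ge g(u,v)+\gamma\Big(\frac\sigma2+\Lambda\big(1-\psi(u,v)-q^{t+1}\big)\Big)\\&\ge f(u,v)+\frac{\gamma\sigma}2-\Lambda\Big(\frac1H+q^{t+1}\Big)=f(u,v).\end{aligned}$$

It follows that $d^{1\text{-}2}(u,v)\ge(1-q)\Lambda$ for $u\ne v$. Diagonal pairs are low, so (8) also gives $\delta(d^{1\text{-}2})(r,r')\ge\gamma(1-q)^2\Lambda$ for $r\ne r'$.

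In regimes (i) and (ii), $\Lambda=\gamma\sigma H/2$. In regime (iii), $t=O(\ln\ln n)$, and so
$$q^{-(t+1)}=b^{t+1}n^{-o(1)}\ge b^{\ell-6}.$$
In each case $\Lambda\ge cL_-$, which proves (3).

*Upper bound in regimes (ii) and (iii).* The bound $d^{1\text{-}1}\le H$ always holds. In regime (iii), use the graph $\Gamma$ of Appendix C, in which all levels are at most $T\le\ell+C$. Put $\beta=\xi/(2b)$. Let $\Delta$ be the largest distance, and let $\Delta_i$ be the largest distance among pairs of level at most $i$ in $\Gamma$.

Two edges of $\Gamma$ can be taken together with probability at least $\beta$ under a suitable coupling. Hence
$$\Delta_{i+1}\le1+\beta\Delta_i+(1-\beta)\Delta .$$
Since $\Delta_0=0$ and $\Delta_T=\Delta$, iteration gives $0\ge\beta^T\Delta-2$. Thus $\Delta\le2(2b/\xi)^T\le b^{T+1}$, as required.

*Upper bound in regime (i).* Let $\mu_r$ be the law of $R(x,\cdot)\in[0,1]^m$ when $x\sim P_1(\cdot|r)$, and let $\mu$ be uniform on the cube. For the maximum norm, the dyadic transport bound [14, Proposition 1] states that
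$$W_1(\mu_r,\mu)\le2^{-I}+\sum_{i=1}^I2^{1-i}\sum_Z|\mu_r(Z)-\mu(Z)|,$$
where $Z$ ranges over the dyadic cubes of side $2^{-i}$.

Given the transitions, the inner sum has mean at most $2^{im/2}\sqrt{p_0}$. Taking $I=\lceil(\log_2b)/m\rceil$ bounds the mean of $W_1(\mu_r,\mu)$ by $Cb^{-1/m}\ln^{3/2}n$. By McDiarmid's inequality, the mean is exceeded by more than $\sqrt{p_0\ln n}$ with probability at most $n^{-2}$. Hence, w.h.p.,
$$\omega:=\max_{r,r'}W_1(\mu_r,\mu_{r'})\le Cb^{-1/m}\ln^2n .$$

Let $f(u,v)=\|R(u,\cdot)-R(v,\cdot)\|_\infty+H\omega$. Answering every challenge with equal actions gives $\Phi f\le f$, because $\gamma(1+H)\le H$. Therefore $d^{1\text{-}1}\le1+H\omega$. ∎

## Appendix E: Proof of Theorem 4

We use the matrix Chernoff bound [15]. If $Y_r$ are independent positive semidefinite $n\times n$ matrices with $\|Y_r\|\le p_0$ and $\|\sum\mathbb EY_r\|\le\mu$, then for $y\ge e\mu$,
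$$\Pr\Big(\big\|\sum Y_r\big\|\ge y\Big)\le n(e\mu/y)^{y/p_0}.$$

Let $z_r=P_1(\cdot|r)-\mathbf 1/n$. Put $Y_r=z_rz_r^\top$ if row $r$ satisfies (2), and $Y_r=0$ otherwise. Then $\|Y_r\|\le p_0$. By permutation symmetry, $\mathbb EY_r$ is a multiple of the projection onto $\mathbf 1^\perp$, and its trace is at most $p_0$. We may therefore take $\mu=2mp_0$. Together with (2), this gives $\|\sum_rz_rz_r^\top\|\le1/4$ w.h.p.

On this event, the transition matrix $P_1^\pi$ of every deterministic policy at least halves the Euclidean distance of a vector from the constants. So $(P_1^\pi)^kR^\pi$ has span at most $\min\{1,2^{1-k}\sqrt n\}$. Summing over $k$ for an optimal policy gives $\operatorname{span}(V_1^*)\le C\ln n$.

The Bellman operators of the two MDPs differ at $V_1^*$ by at most $\eta_+\operatorname{span}(V_1^*)$. The theorem follows by contraction. ∎

## Appendix F: Proof of Theorem 5

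(a) An empirical row has expected total variation error at most $\frac12\sqrt{b/K}$. By McDiarmid's inequality, the error exceeds $\sqrt{b/K}$ with probability at most $e^{-b/2}$. A union bound over rows, Theorem 3 and the triangle inequality give the claim.

(b) We first show that a single row cannot be guessed accurately. Let $\mathcal L(k|p)$ be the multinomial likelihood of the counts $k$. A total variation ball of radius $\eta$ has prior mass at most $(4\eta)^{b-1}$. Hence any randomized guess is within $\eta$ of the row with probability at most
$$(4\eta)^{b-1}\sum_k\max_p\mathcal L(k|p).\tag{9}$$
The sum is Shtarkov's sum [16], which we bound directly. Stirling's inequalities give
$$\max_p\mathcal L(k|p)\le e\sqrt K\prod_x(1+k_x)^{-1/2}.$$
Some count is at least $K/b$, and the other counts sum to at most $K$. With $z=b/(K+b)$, it follows that
$$\sum_k\max_p\mathcal L(k|p)\le e\,b^{3/2}e^{zK}\Big(\sum_{i\ge0}\frac{e^{-zi}}{\sqrt{1+i}}\Big)^{b-1}\le\Big(\frac C{\sqrt z}\Big)^{b-1}.$$
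For $\eta=c\sqrt z$, the quantity (9) is therefore at most $2^{1-b}$.

Now draw $\mathcal M_2$ from the posterior, conditionally independently of $\mathcal M_1$ given everything the estimator sees. It is a reweighting of $\mathcal M_1$, and each of its rows is a randomized guess. So $\eta_-\ge c\sqrt z$ w.h.p., and Theorem 3 gives
$$d^{1\text{-}2}(s_0,s_0)\ge c_0L_-\min\{1,H\sqrt z\}$$
for a constant $c_0>0$.

Suppose $\epsilon\le c_1L_-$ and $K\le b(c_1HL_-/\epsilon)^2$. Then $K+b\le2b(c_1HL_-/\epsilon)^2$. Taking $c_1=c_0/4$, we obtain $d^{1\text{-}2}(s_0,s_0)>2\epsilon$ w.h.p.

Let the estimator be $\epsilon$-accurate with probability $\pi$. Given its input and its randomness, $\mathcal M_1$ and $\mathcal M_2$ are independent and identically distributed. By Jensen's inequality, its report is accurate for both with probability at least $\pi^2$. On that event, the reported distance to $(s_0,\mathcal M_2)$ is within $\epsilon$ of both $0$ and $d^{1\text{-}2}(s_0,s_0)$. This forces $d^{1\text{-}2}(s_0,s_0)\le2\epsilon$. Hence $\pi^2=o(1)$. ∎
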